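# Limits on Learning the Persistence of a Dynamic Shrinkage Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

The dynamic horseshoe differs from the static horseshoe by one parameter, the persistence $\phi$ of its log-variances. Its default prior puts the global scale $\tau$ at order $T^{-1/2}$. We determine how much $T$ observations reveal about $\phi$ at this scale in the dynamic correlation model of Coulson, Matteson and Wells. We assume that the model is correctly specified and that its log-variance processes are stationary.

For $\phi$ in a compact subset of $(0,1)$, the optimal rate for estimating $\phi$ and $\log\tau$ is $T^{-\phi/3}/\log T$. The lower bound holds for every estimator, and a moment estimator attains it. The posterior contracts at exactly this rate when the default prior, conditioned on $\phi>0$, also generates the truth.

For global scales of order at most $T^{-1/2}$, we also find the boundary between dynamic and static shrinkage. A dynamic horseshoe with $0<\phi<1$ is asymptotically indistinguishable from a rescaled static horseshoe if $T\tau^{2-4\phi/3}\to0$. It can be told apart from that horseshoe if $T\tau^{2-4\phi/3}\to\infty$.

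## 1 Introduction

Shrinkage priors for time-varying coefficients include the horseshoe [2], whose local scales are independent, and the dynamic shrinkage process (DSP) of Kowal, Matteson and Ruppert [3], whose log-scales follow an autoregression. The autoregressive coefficient $\phi$ and the global scale $\tau$ receive hyperpriors, so that the data can choose how dynamic the shrinkage should be. The default hyperprior makes $\tau$ of order $T^{-1/2}$.

Existing theory says little about whether the data can make this choice. Contraction results for the static horseshoe concern a sparse or piecewise constant signal [4, 5]. For dependent scales, Cho and Matteson [6] study the stationary law of the DSP, and [3, 7] study conditional shrinkage profiles.

The closest result is due to Coulson, Matteson and Wells [1]. Their model, DSP-MFSV-CAPM, combines DSP coefficients with factor stochastic volatility. Their Theorem 5 gives contraction around a fixed parameter at rate $T^{-1/(2+c_\theta)}$, where $c_\theta$ counts the parameters. The loss is a Hellinger distance computed given the latent states, and it does not depend on $(\tau,\phi)$; see their Section J.2. Their Section I.4 argues informally that the global scale is well informed because it governs $2T$ innovations.

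We ask how far such guarantees can be extended to $(\tau,\phi)$ at the scales on which the prior puts its mass. Throughout, the data come from the model, and its log-variance processes are stationary. There are three contributions.

First, when the global scales are of order $T^{-1/2}$ and $\phi$ lies in a compact subset of $(0,1)$, the optimal rate for $\phi$ and $\log\tau$ is
$$T^{-\phi/3}/\log T .$$
At the prior mean $\phi=2/3$ of [1], this is $T^{-2/9}/\log T$.

Second, for scales of order at most $T^{-1/2}$, the quantity $T\tau^{2-4\phi/3}$ decides whether positive persistence is detectable at all. At $\tau\asymp1/T$, a path has a bounded expected number of unit-size breaks. There, persistence below $3/4$ is invisible and persistence above $3/4$ is detectable.

Third, when the prior of [1], conditioned on $\phi>0$, generates the truth, the posterior contracts at exactly the rate above. So no fixed polynomial rate holds in Euclidean distance on average over that prior. This is compatible with Theorem 5 of [1], which fixes the truth and uses a different loss.

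To our knowledge, no lower bound for these hyperparameters was previously available. The nearest analogue is the estimation of successive Blumenthal–Getoor indices of a Lévy process [8, 9], since $\phi$ also acts as a second-order tail index. The information calculations there use independent, directly observed increments. Ours are dependent and hidden by noise, and most of the proof deals with this.

We split a change in $\phi$ into a movement and a reweighting of the latent variables, an idea familiar from Hellinger–Kantorovich transport [10]. The estimator adapts pre-averaging [11] and characteristic function methods [12, 13].

Section 2 specifies the model, Section 3 states the results and outlines the arguments, and Section 4 concludes. Complete proofs are in the supplement.

## 2 Model for returns

### Terminology and notation

The data are the excess returns of $N$ assets and of the market on days $1,\dots,T$. We study the market exposure of one asset and suppress its index. Fix $0<\phi_-<\phi_+<1$ and $A>1$. Constants $c,C>0$ may change from line to line. They may depend on these numbers and on the fixed bounds imposed below, but not on $T$, $\tau$ or $\phi$.

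### 2.1 Observation equation

As in [1],
$$r_t=\alpha_t+\beta_t r_{M,t}+\epsilon_t,\qquad \epsilon_t=\Lambda^\top\boldsymbol f_t+\bar\epsilon_t .$$
Given their log-variances $h_{M,t}$, $\tilde h_{t,k}$ and $\bar h_t$, the variables $r_{M,t}$, $f_{t,k}$ and $\bar\epsilon_t$ are independent centered Gaussians. The log-variances are independent stationary Gaussian AR(1) processes. The other assets share only the market and the factors with this one.

### 2.2 Prior specification

The exposure follows a dynamic horseshoe:
$$\beta_t=\beta_{t-1}+\omega_t,\qquad \omega_t\mid\lambda\sim N(0,\tau^2\lambda_t^2),\qquad x_t:=\log\lambda_t=\phi x_{t-1}+\eta_t .$$
The variables $e^{\eta_t}$ are independent $C^+(0,1)$, and $(x_t)_{t\in\mathbb Z}$ is stationary. In the notation of [1], the log-variance is $\mu+2x_t$ with $\mu=\log\tau^2$. The case $\phi=0$ is the static horseshoe.

The intercept follows an independent process of the same form, with parameters $(\tau_\alpha,\phi_\alpha)$. The initial coefficients are independent of all these processes, and their law does not depend on $(\tau,\phi)$.

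In [1], $(\phi+1)/2\sim\mathrm{Beta}(10,2)$, so $\phi>0$ has prior probability $1-12/2048$. Each of $\tau$ and $\tau_\alpha$ is a common $C^+(0,T^{-1/2})$ variable times its own $C^+(0,1)$ variable. The priors on the volatility parameters and loadings do not depend on $T$.

We reparametrize by
$$\gamma=\tau K(\phi),\qquad K(\phi)=\mathbb E\lambda_t^\phi=\prod_{j\ge1}\sec(\pi\phi^j/2),$$
and write $\mathbb P_{\gamma,\phi}$ for the law of the data. The volatility parameters, the loadings and $\phi_\alpha$ range over a fixed compact subset of their parameter space.

For the asymptotic results, $\tau_T=O(T^{-1/2})$ is a given sequence, and
$$\tau_T/A\le\gamma\le A\tau_T,\qquad \tau_\alpha\le A\tau_T. \tag{1}$$
Define
$$n_T(\phi)=T\tau_T^{2-4\phi/3},\qquad \rho_T(\phi)=\frac{1}{\sqrt{n_T(\phi)}\,\log(1/\tau_T)} .$$
For $\tau_T=T^{-1/2}$ this gives $\rho_T(\phi)=2T^{-\phi/3}/\log T$.

### 2.3 Prior structure and interpretation

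The following heuristic explains the exponent. Over $\ell$ days, $\beta_t$ moves by an approximately Cauchy amount of order $\gamma\ell$. Averaging reduces the noise to order $\ell^{-1/2}$. The two balance at $\ell=\tau^{-2/3}$, and to first order the data reveal only $\gamma$.

The largest local scale in such a block is of order $\ell$. Its successor is $\ell^\phi$ times a half-Cauchy variable, so it is comparably large with probability about $\ell^{\phi-1}$. Persistence therefore perturbs the law of a block by about $\ell^{\phi-1}$. With $T/\ell$ blocks, the squared signal-to-noise ratio is $(T/\ell)\ell^{2\phi-2}=T\tau^{2-4\phi/3}$.

### 2.4 Limitations

The results concern hyperparameters under correct specification. They do not compare the smoothing accuracy of static and dynamic priors on a fixed coefficient path. We use the stationary DSP of Section I.2 of [1], and we do not treat $\phi<0$. The information bound holds for all small $\tau$. The matching estimator needs (1) and uses the order of magnitude $\tau_T$.

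## 3 Information and posterior contraction

We first bound the Fisher information for $\phi$ with $\gamma$ held fixed.

**Proposition 1.** *There is $\gamma_0>0$ such that the following holds. Let $\gamma\le\gamma_0$, $0\le\phi\le\phi_+$ and $a=\max(\phi,\phi_-)$. For every $T$ and every bounded statistic $\psi$,*
$$\big(\partial_\phi\mathbb E_{\gamma,\phi}\psi\big)^2\le C\,(T+\gamma^{-2/3})\,\gamma^{2-4a/3}\log^2(1/\gamma)\;\mathbb E_{\gamma,\phi}\psi^2 .$$

The latent scales carry information of order $T$, so the proof has to show that the noise hides almost all of it. After the change in the marginal law is removed, the latent score is a sum of terms that are centered given the past and also given the future. Each term can therefore affect the tail of the total variance in a short window only through pairs of large scales.

We reproduce that effect by dilating the window, and we bound the cost of the dilation by a Gaussian calculation. What remains preserves the window's total variance and the location of its dominant innovation, and is nearly invisible.

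For the matching upper bound, put $\ell=\lceil\tau_T^{-2/3}\rceil$ and $\vartheta=\gamma\ell^{3/2}$. Let $\hat\beta_i$ be the least squares slope of $r_t$ on $(1,r_{M,t})$ in the $i$th group of eight days, and let
$$Z=\ell^{-1/2}\Big(\sum_{i=\ell+1}^{2\ell}\hat\beta_i-\sum_{i=1}^{\ell}\hat\beta_i\Big).$$

**Proposition 2.** *Assume (1), and let $u\in\{1,2,4\}$ and $\phi\in\{0\}\cup[\phi_-,\phi_+]$. Uniformly in the parameters,*
$$-\log\mathbb E\cos(uZ)=\sigma^2u^2+\Psi_u(\vartheta,\phi)+O(1/\ell).$$
*Here $\sigma^2\le C$ depends only on the nuisance parameters, and $\Psi_u$ is a known function. On $[1/A,2A]\times[\phi_-,\phi_+]$,*
$$\Psi_u=c_1\vartheta u-c_2(\phi)\,\ell^{\phi-1}(\vartheta u)^{2-\phi}+\mathcal R_u,\qquad |\mathcal R_u|+\|\nabla\mathcal R_u\|=O(\ell^{\phi-1-c}),$$
*where $c_1>0$, and $c_2$ is smooth and positive. At $\phi=0$, $\Psi_u=c_1\vartheta u+O(\ell^{-\kappa})$ for every $\kappa<1$.*

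The term $u^{2-\phi}$ comes from adjacent pairs of large innovations. Three frequencies separate it from the terms $u$ and $u^2$. We now state the main results.

**Theorem 3.** *Assume (1) and $n_T(\phi_-)\to\infty$.*

*(i) For all large $T$, every $\delta\in(0,1)$ and every possibly randomized estimator $\hat\phi$,*
$$\int_{\phi_-}^{\phi_+}\mathbb P_{\gamma,\phi}\big(|\hat\phi-\phi|\le\delta\rho_T(\phi)\big)\,d\phi\le C\sqrt\delta .$$
*This holds even if $\gamma$ and all nuisance parameters are known.*

*(ii) There is an estimator, using neither $\gamma$ nor the nuisance parameters, with $|\hat\phi-\phi|=O_{\mathbb P}(\rho_T(\phi))$. The bound is uniform over $\phi\in[\phi_-,\phi_+]$ and the other parameters.*

*Both statements also hold for estimating $\mu=\log\tau^2$ in place of $\phi$.*

**Theorem 4.** *Assume (1), and fix $\phi\in(0,1)$. With the same nuisance parameters in both laws,*
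$$\|\mathbb P_{\gamma,\phi}-\mathbb P_{\gamma,0}\|_{TV}\longrightarrow\begin{cases}0&\text{if }n_T(\phi)\to0,\\ 1&\text{if }n_T(\phi)\to\infty.\end{cases}$$

In the first case, no test based on the whole panel of returns can distinguish the dynamic horseshoe with scale $\tau$ from the static horseshoe with scale $\tau K(\phi)$.

**Corollary 5.** *Let $\Pi$ be the hyperprior of [1] conditioned on $\phi>0$. Draw the true parameters, including $(\mu_0,\phi_0)$, from $\Pi$, and draw the data from the model. For every $M_T\to\infty$,*
$$\Pi\Big(\frac1{M_T}\le T^{\phi_0/3}(\log T)\,|\phi-\phi_0|\le M_T\;\Big|\;\text{data}\Big)\to1$$
*in probability under the joint law of the truth and the data. The same holds with $|\mu-\mu_0|$ in place of $|\phi-\phi_0|$.*

For any $c>0$, the event $0<\phi_0<3c$ has positive prior probability. On that event, the posterior mass within distance $T^{-c}$ of $\phi_0$ tends to zero. By Theorem 3(i), analyzing the same data with another prior cannot repair this.

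## 4 Conclusion

At the default global scale, and for $0<\phi<1$, a series of length $T$ has an effective sample size of order $T^{2\phi/3}\log^2T$ for the two hyperparameters of the dynamic horseshoe. At sufficiently small scales, the dynamic and static models merge in total variation. Negative persistence, higher-order differences and the sharp constant in Theorem 3 remain open.

# Supplementary Material

## A Notation and preliminary bounds

The innovation $\eta_t$ has density $f(x)=\pi^{-1}\operatorname{sech}x$. The function $\log f$ is concave and 1-Lipschitz. Also $\mathbb Ee^{s\eta_t}=\sec(\pi s/2)$ for $|s|<1$; see [1, 6].

Let $\nu$ be the stationary density of $x_t$, let $k_n(x,y)$ be its $n$-step transition density, and let $\mathcal F_t=\sigma(x_i:i\le t)$. For $z>0$ put
$$G_i=G_i(z)=\min(1,\lambda_i^2/z^2).$$

**Lemma A.1.** *The following hold uniformly in $|\phi|\le\phi_+$.*

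*(i) $\nu(x)\asymp e^{-|x|}$, and $|\log\{k_n(x,y)/\nu(y)\}|\le\phi_+^n(|x|+C)$ for $n\ge1$.*

*(ii) Square-integrable functions of $(x_i)_{i\le0}$ and of $(x_i)_{i\ge n}$ have correlation at most $C\phi_+^n$ in absolute value.*

*(iii) For every Borel set $E$, $\mathbb P(x_1,\dots,x_n\notin E)\le Ce^{-cn\nu(E)}$.*

*Proof.* We have $k_n(x,y)=f_n(y-\phi^nx)$, where $f_n$ is a mixture of translates of $f$. Hence $\log f_n$ is 1-Lipschitz. Also $\nu(y)=\mathbb Ef_n(y-\phi^nx_0)$, and $\mathbb Ee^{s|x_0|}\le e^{Cs}$ for $0\le s\le\phi_+$. With Jensen's inequality for the lower bound, this gives the second claim of (i). Taking $n=1$ and $x=0$ gives the first.

Let $\mathcal P$ be the transition operator on $L^2(\nu)$, and let $\mathcal E$ be the projection on constants. By (i), the Hilbert–Schmidt norm of $\mathcal P^n-\mathcal E$ is at most $C\phi_+^n$ once $\phi_+^n\le1/4$. This proves (ii).

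For (iii) we use the standard spectral bound on hitting probabilities. Fix $n_0$ with $\|\mathcal P^{n_0}-\mathcal E\|\le1/2$. Then $\|\mathcal P^{n_0}-\mathcal E/2\|\le1/2$, so $\|1_{E^c}\mathcal P^{n_0}1_{E^c}\|\le1-\nu(E)/2$. Iterating gives the claim. ∎

In particular, $\lambda_t$ has density at most $C\lambda^{-2}$.

**Lemma A.2.** *Let $0\le\phi\le\phi_+$, $a=\max(\phi,\phi_-)$, $z\ge1$, $j<k$ and $0\le\kappa\le\phi_+$. Then*
$$\mathbb E[G_k\lambda_k^{-\kappa}]\le Cz^{-1-\kappa},\qquad \mathbb E[G_jG_k\lambda_k^{-\kappa}]\le Cz^{\phi^{k-j}-2-\kappa},\qquad \mathbb E\min(G_j,G_k)\le Cz^{a-2}.$$

*Proof.* Given $\mathcal F_{k-1}$, the variable $\lambda_k$ is $C^+(0,\lambda_{k-1}^\phi)$. Given $\mathcal F_j$, its density is therefore at most $K\lambda_j^{\phi^{k-j}}\lambda^{-2}$. The first two bounds follow from
$$\int_0^\infty\min(1,\lambda^2/z^2)\lambda^{b-2}\,d\lambda\le Cz^{b-1},\qquad |b|\le\phi_+ .$$
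The second bound gives $\mathbb P(\min(\lambda_j,\lambda_k)>y)\le Cy^{a-2}$ for $y\ge1$, and this is trivial for $y<1$. Integrating against $2yz^{-2}\,dy$ on $(0,z)$ gives the third. ∎

## B Proof of Proposition 1

### B.1 Reduction

Reveal $\beta_0$, the intercept path, the market, the factors, the volatilities and the other assets. These are independent of $(x,\omega)$, and their law does not depend on $(\tau,\phi)$. It then suffices to consider statistics $\psi(y,q)$, where
$$y_t=\sqrt{q_t}\sum_{i=1}^t\omega_i+\varepsilon_t,\qquad q_t=r_{M,t}^2e^{-\bar h_t}.$$
The $\varepsilon_t$ are i.i.d. $N(0,1)$. The sequences $q$, $\varepsilon$ and $(x,\omega)$ are independent, and $\mathbb Eq_t^2\le C$.

Fix the point at which the derivative is taken, and note that $\tau\asymp\gamma$. In this section put
$$\ell=\lceil\tau^{-2/3}\rceil,\qquad m=\lceil C_*\log(1/\tau)\rceil,$$
where $C_*$ is a large constant. By adding fewer than $\ell$ observations, we may assume that $\ell$ divides $T$. We must prove
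$$|\partial_\phi\mathbb E\psi|\le C\sqrt T\,m\,\ell^{a-3/2}\|\psi\|_2. \tag{B.1}$$

### B.2 Removing the change in the marginal law

Let $X_t=\log\tau+x_t$ and $F=\mathbb E[\psi\mid X_1,\dots,X_T]$. As a function of $X$, $F$ does not depend on $\phi$. It is bounded and has bounded partial derivatives $\partial_iF$.

Put $V=\sum_{j\ge1}\phi^j\eta_{-j}$, and let $\dot V$ be its derivative in $\phi$. Then $K=\mathbb Ee^V$ and $K'=\mathbb E[\dot Ve^V]$. Since $\gamma$ is fixed, $\partial_\phi\log\tau=-K'/K$. Define
$$\zeta(x)=\frac{\mathbb E[(\dot V-K'/K)f(x-V)]}{\nu(x)}.$$
Both $\zeta$ and $\zeta'$ are bounded, because $|f'|\le f$ and $f(x-V)\le f(x)e^{|V|}$.

Next,
$$f(x-V)=\tfrac2\pi e^{V-x}\{1+O(e^{(1-a)(V-x)})\}.$$
The leading term contributes zero to the numerator of $\zeta$. Since $(2-a)\phi\le(2-\phi_+)\phi_+<1$, we have $\mathbb E[(1+|\dot V|)e^{(2-a)V}]\le C$. Hence
$$|\zeta(x_i)|\le C\min(1,\lambda_i^{a-1}). \tag{B.2}$$

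For the density $p$ of any subset of the $X_i$, define
$$\mathcal Dp=p^{-1}\Big\{\partial_\phi p+\sum_i\partial_i\big(\zeta(x_i)p\big)\Big\},$$
where the sum runs over that subset. By the definition of $\zeta$, $\mathcal Dp=0$ for a single coordinate.

Let $s_t$ be $\mathcal Dp$ for the pair $(X_{t-1},X_t)$. Integrating out either coordinate gives
$$\mathbb E[s_t\mid x_{t-1}]=\mathbb E[s_t\mid x_t]=0. \tag{B.3}$$
Direct differentiation gives
$$s_t=\frac{f'}{f}(\eta_t)\Big\{(1-\phi)\frac{K'}K-x_{t-1}+\zeta(x_t)-\phi\zeta(x_{t-1})\Big\}+\zeta'(x_t),$$
so $|s_t|\le C(1+|x_{t-1}|)$.

By the Markov factorization, $\mathcal Dp=\sum_{t=2}^Ts_t$ for the full density. Integration by parts now yields
$$\partial_\phi\mathbb E\psi=\sum_{t=2}^T\mathbb E[Fs_t]+\sum_{i=1}^T\mathbb E[\zeta(x_i)\partial_iF]. \tag{B.4}$$

### B.3 Windows

Fix $t\in\{2,\dots,T\}$. Let $L$ be the first $i\in[t-2m,t-m]$ with $|x_i|\le1$. Let $R$ be the last $i\in[t+m,t+2m]$ with $|x_i|\le1$. By Lemma A.1(iii), both exist except with probability $Ce^{-cm}$. If either does not exist, the variables $\tilde s_t$, $b_t$ and $\bar\chi_t$ defined below are set to zero.

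The event that $(L,R)$ takes a given value involves no coordinate strictly between $L$ and $R$. Given $L$, $R$ and the coordinates outside $(L,R)$, the interior therefore has density
$$Q(x)\propto\prod_{i=L+1}^Rf(x_i-\phi x_{i-1}).$$
Its logarithm is concave and is 2-Lipschitz in each coordinate.

By Lemma A.1(i), the ratio of $Q$ to the stationary density of the same coordinates is
$$\frac{k_1(x_L,x_{L+1})}{\nu(x_{L+1})}\cdot\frac{f(x_R-\phi x_{R-1})}{k_{R-L}(x_L,x_R)}\asymp e^{-\phi|x_{R-1}|}. \tag{B.5}$$
Put $\kappa_j=\phi^{R-j}$. Under the stationary law, $\mathbb E[\lambda_{R-1}^{-\phi}\mid\mathcal F_j]\le K\lambda_j^{-\kappa_j}$. So if $H\ge0$ depends only on interior coordinates up to $j$, then
$$\mathbb E_QH\le C\,\mathbb EH,\qquad \mathbb E_QH\le C\,\mathbb E[H\lambda_j^{-\kappa_j}]. \tag{B.6}$$

Let $\tilde s_t$ be $s_t1\{|x_{t-1}|\le m\}$ minus its $Q$-mean. Then $|\tilde s_t|\le Cm$.

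Call a function *one-sided* if it depends only on $(x_i)_{i<t}$ or only on $(x_i)_{i\ge t}$. Under $Q$, the density of $(x_{t-1},x_t)$ is the stationary one times $\exp\{O(\phi_+^{m-1}(1+|x_t|))\}$, again by Lemma A.1(i). The law $Q$ is Markov. So in $\mathbb E_Q[s_tH]$, a one-sided $H$ may be replaced by its conditional mean given $x_{t-1}$ or given $x_t$, respectively.

By (B.3), it follows that $|\mathbb E_Q[s_tH]|\le Ce^{-cm}$ when $|H|\le1$. The truncation also has an exponentially small effect. For large $C_*$ we obtain
$$|\mathbb E_Q[\tilde s_tH]|\le\tau^{10}\quad\text{for one-sided }H\text{ with }|H|\le1, \tag{B.7}$$
and also $\|s_t-\tilde s_t\|_2\le\tau^{10}$.

Each $s_t-\tilde s_t$ is centered and depends only on $x_{t-2m},\dots,x_{t+2m}$. Lemma A.1(ii) gives
$$\Big\|\sum_t(s_t-\tilde s_t)\Big\|_2\le C\sqrt{Tm}\,\tau^{10}. \tag{B.8}$$

### B.4 The effect of the score on the total variance

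Work under $Q$. Put
$$I=I_t=(L,R)\cap[1,T],\qquad S^2=S_t^2=\sum_{i\in I}\lambda_i^2,\qquad U=\log S.$$
Draw an auxiliary index $J\in I$ with $\mathbb P(J=j\mid x)=\lambda_j^2/S^2$. Given $x$, these draws are independent across $t$ and of everything else.

Let $p_j(u)$ be the joint density of $(J,U)$, and let
$$M_j(u)=\mathbb E_Q[\tilde s_t1\{J=j,\,U>u\}].$$
Write $z=e^u$ and $z_0=e^{u_0}=m^{2/(1-\phi_+)}$.

**Lemma B.1.** *For $z\ge z_0$, we have $p_j(u)\ge cz^{-1-\kappa_j}$ and $|M_j|/p_j\le Cm$. For $z_0\le z\le\tau^{-3}$,*
$$|M_j|/p_j\le Cm\,z^{a-1}1\{j\in\{t-1,t\}\}+Cm^3z^{a^2-1}.$$

*Proof.* **The density bound.** Start from the stationary law. For $i\ge j$ write $\lambda_i=\lambda_j^{\phi^{i-j}}\lambda_i'$, where $\lambda_i'$ involves only innovations after time $j$. For large $C$, the following conditions hold together with probability at least $1/2$:

- $|x_{j-1}|\le C$ and $|\log\lambda'_{R-1}|\le C$;
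- $\lambda_i\le Cm$ for $L<i<j$;
- $\lambda_i'\le Cm$ for $j<i<R$.

None of them involves $\eta_j$. Condition on all other innovations, and suppose that they hold. Then $x_j$ has density at least $ce^{-|x_j|}$, and $U$ increases in $x_j$ with slope at most one.

At $\lambda_j=z/2$ we have $S^2\le z^2/4+Cm^3z^{2\phi}<z^2$. So $S=z$ occurs at some $\lambda_j\in[z/2,z]$. At that point $\mathbb P(J=j\mid x)\ge1/4$, and the ratio (B.5) is at least $cz^{-\kappa_j}$. This proves the bound on $p_j$.

By (B.6) and Lemma A.2, $|M_j|\le Cm\,\mathbb E_QG_j\le Cmz^{-1-\kappa_j}$. Hence $|M_j|/p_j\le Cm$.

**Reduction to pairs.** Split $I$ into the sides $i<t$ and $i\ge t$. Let $W$ be the sum of $\lambda_i^2$ over the side containing $j$, and let $W'$ be the sum over the other side. Below, $k$ ranges over the other side.

The function $(\lambda_j^2/W)1\{W>z^2\}$ is one-sided. Its difference from $(\lambda_j^2/S^2)1\{S>z\}$ has absolute value
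$$\frac{\lambda_j^2}{W}\frac{W'}{S^2}1\{W>z^2\}+\frac{\lambda_j^2}{S^2}1\{W\le z^2<S^2\}\le 2G_j\sum_kG_k+G_j1_E,$$
where $E=\{z^2/2<W\le z^2<W+W'\}$.

To bound the last term, let $\lambda^*$ be the largest scale on the side of $j$. For $h\in[0,1]$, let $\mathcal T_h$ add $h$ to $\log\lambda^*$. Outside a null set, this map is injective and preserves Lebesgue measure. It changes $Q$ by a factor of at most $e^2$. Therefore
$$\mathbb E_Q[G_j1_E]\le e^2\,\mathbb E_Q\big[G_j\cdot\mathrm{Leb}\{h\in[0,1]:x\in\mathcal T_hE\}\big].$$

At the preimage of $x$, the value of $W$ is $W(x)-\lambda^{*2}(1-e^{-2h})$. This must lie in an interval of length $W'$. So the set of $h$ has measure at most $C\min(1,W'/\lambda^{*2})$. The set is empty unless $\lambda^{*2}\ge z^2/(4m)$, and always $\lambda^*\ge\lambda_j$. Combining these facts with (B.7) gives
$$|M_j|\le Cm\sum_k\mathbb E_Q\min(G_j,\,G_k,\,mG_jG_k)+\tau^{10}.$$

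**Summing over pairs.** Apply (B.6) and Lemma A.2 to each summand.

- If $\{j,k\}=\{t-1,t\}$, it is at most $Cz^{a-2}$.
- If $j\le k-2$, it is at most $Cmz^{a^2-2}$.
- If $j\ge k+2$, it is at most $Cmz^{a^2-2-\kappa_j}$.

In the first two cases $j\le t$. Then $\kappa_j\le\phi_+^m$, so $z^{\kappa_j}\le C$ for $z\le\tau^{-3}$. In that range we also have $\tau^{10}/p_j\le C\tau^{10}z^2\le C/z$. Dividing by $p_j$ completes the proof. ∎

### B.5 Decomposition of the score

Put $M=\sum_jM_j$ and $p=\sum_jp_j$. Let $\iota(u)$ equal $0$ for $u\le u_0$, equal $1$ for $u\ge u_0+1$, and be linear in between. Define
$$\chi_j=\iota\,M_j/p_j+(1-\iota)\,M/p .$$

We need to bound $M/p$ for $u\le u_0+1$. Prékopa's theorem [14] says that marginals of log-concave functions are log-concave. Since $U$ is convex in $x$, it follows that $u\mapsto Q(U\le u)$ is log-concave. Thus $Q(U\le u)/p(u)$ is nondecreasing. Using $\mathbb E_Q\tilde s_t=0$, we get
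$$\frac{|M(u)|}{p(u)}\le Cm\,\frac{Q(U\le u)}{p(u)}\le\frac{Cm}{p(u_0+1)}\le m^C .$$

With Lemma B.1, this shows that $|\chi_j|\le m^C$ everywhere. It also shows that $\bar\chi_t:=\mathbb E[\chi_J(U)\mid x]$ satisfies
$$|\bar\chi_t|\le Cm(\lambda_{t-1}^2+\lambda_t^2)S^{a-3}+m^C\big(S^{a^2-1}+1\{S>\tau^{-3}\}\big). \tag{B.9}$$

Let $D=\sum_{i\in I}\partial_i$, the derivative along a common dilation of the scales. It satisfies $DU=1$, $D(\lambda_j^2/S^2)=0$ and $|D\log Q|\le8m$. Hence $\log p_j$ is $8m$-Lipschitz. Also $|M_j'|\le Cmp_j$. It follows that
$$b_t:=\tilde s_t+\chi_J'(U)+\chi_J(U)D\log Q$$
is bounded by $m^C$.

For bounded $H(x,J)$ with bounded $DH$, integration by parts gives
$$\mathbb E_Q[b_tH]=\mathbb E_Q[\tilde s_tH]-\mathbb E_Q[\chi_J(U)DH]. \tag{B.10}$$
Take $H=H_J(U)$, with each $H_j$ smooth and compactly supported. The right side becomes $\sum_j\int(M_j-\chi_jp_j)H_j'\,du$. This vanishes if $H_j$ does not depend on $j$. It also vanishes if every $H_j$ is supported above $u_0+1$. Therefore
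$$\mathbb E_Q\big[b_t\mid U,\ J1\{U>u_0+1\}\big]=0. \tag{B.11}$$

Taking $H=F$ in (B.10) and using (B.4), we obtain
$$\partial_\phi\mathbb E\psi=\mathbb E\Big[\psi\sum_t(s_t-\tilde s_t)\Big]+\mathbb E\Big[\psi\sum_tb_t\Big]+\mathbb E\sum_iB_i\partial_iF, \tag{B.12}$$
where
$$B_i=\zeta(x_i)+\sum_{t:\,i\in I_t}\bar\chi_t .$$
The first term is controlled by (B.8). We treat the other two in turn.

### B.6 The second term of (B.12)

Fix a residue class of $t$ modulo $4m+1$. The ranges $[t-2m,t+2m]$ in this class are disjoint. Condition on $q$, on the endpoints of the windows in the class, and on all variables outside these windows. The windows are then independent, and their log-scales have the laws $Q$ above.

For one window define
$$\Delta=\sum_{i\in I}\omega_i,\qquad \theta_i=\sqrt{q_i}\sum_{k\in I,\,k\le i}\omega_k\quad(i\in I).$$
Let $\mathcal G_t$ be generated by the conditioning variables together with $U$, $J1\{U>u_0+1\}$ and $\Delta$. Given $(x,J)$, we have $\Delta\sim N(0,\tau^2e^{2U})$. So (B.11) implies $\mathbb E[b_t\mid\mathcal G_t]=0$.

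Put $\hat b_t=\mathbb E[b_t\mid\mathcal G_t,\theta+\varepsilon_I]$. The data are determined by the $\mathcal G_t$ and the vectors $\theta+\varepsilon_I$ of the class. By conditional independence, summing over the class,
$$\Big|\mathbb E\Big[\psi\sum_tb_t\Big]\Big|=\Big|\mathbb E\Big[\psi\sum_t\hat b_t\Big]\Big|\le\|\psi\|_2\Big(\sum_t\mathbb E\hat b_t^2\Big)^{1/2}.$$

Let $\varphi_\theta$ be the Gaussian density with mean $\theta$ and identity covariance. Let $\theta'$ be a conditionally independent copy of $\theta$ given $\mathcal G_t$. With expectations taken given $\mathcal G_t$, Cauchy–Schwarz gives
$$\big(\mathbb E[b_t\varphi_\theta]\big)^2=\big(\mathbb E[b_t(\varphi_\theta-\varphi_{\theta'})]\big)^2\le4\|b_t\|_\infty^2\;\mathbb E\big(\sqrt{\varphi_\theta}-\sqrt{\varphi_{\theta'}}\big)^2\;\mathbb E\varphi_\theta .$$
Divide by $\mathbb E\varphi_\theta$ and integrate. We use $\int(\sqrt{\varphi_\theta}-\sqrt{\varphi_{\theta'}})^2\le2\min(1,\|\theta-\theta'\|^2)$. For every $\mathcal G_t$-measurable vector $\theta^0$, this yields
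$$\mathbb E\hat b_t^2\le m^C\,\mathbb E\min(1,\|\theta-\theta^0\|^2).$$

Take $\theta_i^0=\sqrt{q_i}\,\Delta1\{i\ge J\}$ if $U>u_0+1$, and $\theta^0=0$ otherwise. In the first case $\omega_J$ cancels from $\theta-\theta^0$. Hence
$$\mathbb E\big[\|\theta-\theta^0\|^2\mid x,J\big]\le Cm\tau^2\Big(z_0^2+\sum_{k\in I,\,k\ne J}\lambda_k^2\Big).$$
At $z=1/\tau$ we have $(\lambda_j^2/S^2)G_k\le\min(G_j,G_k)$. Jensen's inequality and Lemma A.2, applied to all pairs in $[t-2m,t+2m]$, now give $\mathbb E\hat b_t^2\le m^C\tau^{2-a}$.

Summing over the residue classes gives
$$\Big|\mathbb E\Big[\psi\sum_tb_t\Big]\Big|\le m^C\sqrt T\,\tau^{1-a/2}\|\psi\|_2 .$$
This is within the bound (B.1), because $\ell^{a-3/2}\asymp\tau^{1-2a/3}$ and $a\ge\phi_->0$.

### B.7 The third term of (B.12)

Split $\{1,\dots,T\}$ into blocks $\mathcal K$ of length $\ell$, and reveal $\sum_{i\in\mathcal K}\omega_i$ for each block. Subtract from each $y_t$ the contribution of the earlier blocks. Given $(x,q)$, the blocks then supply independent centered Gaussian vectors with covariances
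$$\Sigma=\operatorname{diag}(0,1,\dots,1)+\sum_{i\in\mathcal K}v_i\mathbf u_i\mathbf u_i^\top,$$
where
$$v_i=\tau^2\lambda_i^2,\qquad \mathbf u_i=\big(1,(\sqrt{q_t}1\{t\ge i\})_{t\in\mathcal K}\big).$$

Put $\mathbf g_i=\Sigma^{-1/2}\mathbf u_i$ and $\mathbf P_i=v_i\mathbf g_i\mathbf g_i^\top$. Then $\sum_{i\in\mathcal K}\mathbf P_i\preceq\mathrm{Id}$. The Gaussian score of a block in the direction $(B_i)$ has variance $2\|\sum_{i\in\mathcal K}B_i\mathbf P_i\|_F^2$. Therefore
$$\Big(\mathbb E\sum_iB_i\partial_iF\Big)^2\le2\|\psi\|_2^2\sum_{\mathcal K}\mathbb E\mathcal N_{\mathcal K}^2,\qquad \mathcal N_{\mathcal K}=\sum_{i\in\mathcal K}|B_i|\operatorname{tr}\mathbf P_i. \tag{B.13}$$

**Trace bounds.** For an interval $E\subset\mathcal K$, write $v(E)$ and $q(E)$ for the sums over $E$. The bound $\sum\mathbf P_i\preceq\mathrm{Id}$ implies that the $v$-weighted mean of $(\mathbf g_i)_{i\in E}$ has norm at most $v(E)^{-1/2}$. For $i,k\in E$, the vector $\mathbf u_i-\mathbf u_k$ has first coordinate zero, so $\|\mathbf g_i-\mathbf g_k\|^2\le q(E)$. Hence
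$$\operatorname{tr}\mathbf P_i\le\min\big\{1,\ 2v_i/v(E)+2v_iq(E)\big\},\qquad i\in E. \tag{B.14}$$

Now let $\lambda^*=\max_{i\in\mathcal K}\lambda_i$. The event $\lambda^*<1$ has probability at most $Ce^{-c\ell}$, and always $\mathcal N_{\mathcal K}\le\ell m^C$. We may therefore discard this event. Put
$$\Gamma=1+2\ell^2/\max(1,\lambda^*)^2+2\tau^2\ell^2q(\mathcal K).$$
Lemma A.1(iii) gives $\mathbb P(\lambda^*\le y)\le Ce^{-c\ell/y}$ for $y\ge1$. Since $\tau^2\ell^3\le C$, it follows that $\mathbb E\Gamma^2\le C$.

Applying (B.14) with $E=\mathcal K$ gives $\operatorname{tr}\mathbf P_i\le\Gamma\min(1,\lambda_i^2/\ell^2)$. Apply it also with $E=I_t\cap\mathcal K$, and separate the cases $v(E)q(E)\le1$ and $v(E)q(E)>1$. With $\bar q_t$ the sum of $q_i$ over $|i-t|\le2m$, we get
$$\sum_{i\in I_t\cap\mathcal K}\operatorname{tr}\mathbf P_i\le4\Gamma\min(1,S_t^2/\ell^2)+4m(1+\bar q_t)\min(1,\tau^2S_t^2). \tag{B.15}$$
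The left side is also at most $4m$.

**Summation.** Put $Y_i=\min(1,\lambda_i/\ell)^{1+a^2}$. For $\kappa\in\{a^2,a\}$ and $z\ge\ell$,
$$S_t^{\kappa-1}\min(1,S_t^2/z^2)\le z^{\kappa-1}\min(1,S_t/\ell)^{1+a^2}\le z^{\kappa-1}\sum_{i\in I_t}Y_i .$$
The function $S^{a-3}\min(1,S^2/\ell^2)$ decreases in $S$. So for $j\in I_t$,
$$\lambda_j^2S_t^{a-3}\min(1,S_t^2/\ell^2)\le\lambda_j^{a-1}\min(1,\lambda_j^2/\ell^2)\le\ell^{a-1}Y_j .$$

Combine these inequalities with (B.2), (B.9) and (B.15). With $i$ and $t$ ranging within distance $4m$ of $\mathcal K$,
$$\begin{aligned}\mathcal N_{\mathcal K}\le{}&C\big(m\ell^{a-1}+m^C\ell^{a^2-1}\big)\,\Gamma\sum_iY_i\\ &+m^C\tau^{1-a}\sum_t(1+\bar q_t)\sum_{|i-t|\le2m}Y_i+m^C\sum_t1\{S_t>\tau^{-3}\}.\end{aligned}$$

We have $\mathbb EY_i^2\le\mathbb EY_i\le C/\ell$. Lemma A.1(ii) then gives $\|\sum_iY_i\|_2\le C$.

Because $\phi\ge0$, the sum $\sum_iY_i$ increases in every innovation, while $\Gamma$ decreases in every innovation. Harris's inequality [15] says that an increasing and a decreasing function of independent variables have nonpositive covariance. Applied to the squares, given $q$, it yields $\|\Gamma\sum_iY_i\|_2\le C$.

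The second term has $L^2$ norm at most $m^C\tau^{1-a}$, by Minkowski's inequality given $x$. The third has norm at most $m^C\ell\tau^{3/2}$, because $\mathbb P(S_t>\tau^{-3})\le Cm\tau^3$.

Each of $\ell^{a^2-1}$, $\tau^{1-a}$ and $\ell\tau^{3/2}$ is smaller than $\ell^{a-1}$ by a fixed power of $\ell$. Thus $\|\mathcal N_{\mathcal K}\|_2\le Cm\ell^{a-1}$. There are $T/\ell$ blocks, so (B.13) completes the proof of (B.1). ∎

## C Proof of Proposition 2

In this section $\ell=\lceil\tau_T^{-2/3}\rceil$.

### C.1 Removing the nuisance processes

Within a group of eight days, let $\mathrm{SS}=\sum(r_{M,t}-\bar r_M)^2$ and $\xi_t=(r_{M,t}-\bar r_M)/\mathrm{SS}$. Then $\sum\xi_t=0$, $\sum\xi_tr_{M,t}=1$ and $\sum\xi_t^2=1/\mathrm{SS}$. It follows that
$$\hat\beta_i=\beta_{8(i-1)}+\sum_{t\in\text{group }i}\big(l_t\omega_t+l_t'\omega_{\alpha,t}+\xi_t\epsilon_t\big).$$
Here $\omega_{\alpha,t}$ is the intercept innovation, and $l_t=\sum_{k\ge t}\xi_kr_{M,k}$ and $l_t'=\sum_{k\ge t}\xi_k$ are sums within the group.

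We have $\mathrm{SS}\ge(\min_te^{h_{M,t}})\chi_7^2$, with the $\chi^2_7$ variable independent of $h_M$. Hence $\mathbb E\,\mathrm{SS}^{-2}\le C$ and $\mathbb E(|l_t|+|l_t'|)\le C$.

Given the market and the volatilities, the sums $\sum\xi_t\epsilon_t$ are independent $N(0,\sigma_i^2)$ across groups, and $\mathbb E\sigma_i^4\le C$. Put $\sigma^2=\mathbb E\sigma_i^2$. Gaussian autoregressions have geometrically decaying maximal correlations, so $\ell^{-1}\sum_{i\le2\ell}\sigma_i^2$ has variance $O(1/\ell)$. A second-order Taylor expansion gives
$$\mathbb E\exp\Big(-\frac{u^2}{2\ell}\sum_{i\le2\ell}\sigma_i^2\Big)=e^{-\sigma^2u^2}+O(1/\ell).$$

Put $d_t=\min(i,2\ell-i)/\ell$ for $t$ in group $i$. In $Z$, the coefficient of $\omega_t$ is $\ell^{1/2}d_t\pm\ell^{-1/2}l_t$, and that of $\omega_{\alpha,t}$ is $\pm\ell^{-1/2}l_t'$.

Define $\Phi(w)=\mathbb E\exp(-\frac12\sum_tw_t^2\lambda_t^2)$. Since $\lambda_t$ has density at most $C\lambda^{-2}$, every partial derivative of $\Phi$ is bounded by $C$. The same is true for the intercept process. Removing $l_t$ and $l_t'$ therefore changes $\mathbb E\cos(uZ)$ by $O(\tau_T\ell^{1/2})=O(1/\ell)$. We conclude that
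$$\mathbb E\cos(uZ)=e^{-\sigma^2u^2}\Phi(w)+O(1/\ell),\qquad w_t=\frac{u\vartheta d_t}{K\ell}.$$
Set $\Psi_u=-\log\Phi(w)$. The expansion below shows that $\Psi_u$ is bounded, which gives the first claim.

### C.2 The expansion

Let $g(y)=1-e^{-y^2/2}$ and $g_t=g(w_t\lambda_t)$, with $g_t=0$ for $t\le0$. Then $g_t\le CG_t(\ell)$. Put
$$\Phi_t=\mathbb E\prod_{i\le t}(1-g_i),\qquad \pi_t=\mathbb E[g_t(1-g_{t-1})]=O(1/\ell),$$
and let $m$ be a large multiple of $\log\ell$.

We simplify $\Phi_{t-1}-\Phi_t=\mathbb E[g_t\prod_{i<t}(1-g_i)]$ in three steps.

1. Deleting the factors with $t-m<i\le t-2$ costs $O(m\ell^{\phi^2-2})$, by Lemma A.2.
2. The remaining expectation is $\pi_t\Phi_{t-m}+O(\ell^{-2})$, by Lemma A.1(ii).
3. We have $\Phi_{t-m}=\Phi_{t-1}+O(m/\ell)$.

Thus $\Phi_t=(1-\pi_t)\Phi_{t-1}+O(m\ell^{\phi^2-2})$. Iterating over $16\ell$ days gives
$$\Psi_u=\sum_t\mathbb Eg_t-\sum_t\mathbb E[g_{t-1}g_t]+O(m\ell^{\phi^2-1}). \tag{C.1}$$

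For $0<\kappa<1$, the $C^+(0,s)$ density is $\frac{2s}{\pi\lambda^2}\{1+O((s/\lambda)^\kappa)\}$. With $c_0=\frac2\pi\int_0^\infty g(y)y^{-2}dy$, this gives
$$\mathbb E[g_t\mid\mathcal F_{t-1}]=c_0w_t\lambda_{t-1}^\phi+O\big((w_t\lambda_{t-1}^\phi)^{1+\kappa}\big).$$
If also $\phi(1+\kappa)<1$, the stationary density of $\lambda_t$ is $\frac{2K}{\pi}\lambda^{-2}+O(\lambda^{-2-\kappa})$.

For $\phi\in[\phi_-,\phi_+]$, take $\kappa=1-\phi+\delta$ with a small fixed $\delta>0$. Both conditions on $\kappa$ then hold uniformly, since $\phi(2-\phi)<1$. Integration gives
$$\mathbb Eg_t=c_0Kw_t+O(\ell^{\phi-2-\delta}),$$
$$\mathbb E[g_{t-1}g_t]=\frac{2c_0K}{\pi}w_tw_{t-1}^{1-\phi}\int_0^\infty g(y)y^{\phi-2}dy+O(\ell^{\phi-2-\kappa(1-\phi)}).$$

Now $\sum_td_t=8\ell$ and $\sum_td_td_{t-1}^{1-\phi}=16\ell/(3-\phi)+O(1)$. For small $\delta$, (C.1) becomes the stated expansion, with $\mathcal R_u=O(\ell^{\phi-1-\delta})$ and
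$$c_1=8c_0,\qquad c_2(\phi)=\frac{32c_0K^{\phi-1}}{\pi(3-\phi)}\int_0^\infty g(y)y^{\phi-2}dy .$$

At $\phi=0$ the $g_t$ are independent, and $\mathbb Eg_t=c_0w_t+O(\ell^{-1-\kappa})$ for every $\kappa<1$. This gives the claim for $\phi=0$.

### C.3 The derivative of the remainder

Differentiate $\Phi(w)$ in $\vartheta$ or $\phi$ with the innovations held fixed. Powers of $\sum w_t^2\lambda_t^2$ are absorbed by the exponential. The $k$th derivative is therefore at most
$$C_k\,\mathbb E\Big(1+\max_{t\le16\ell,\ j\le k}|\partial_\phi^jx_t|\Big)^k\le C_k\log^k\ell,$$
since the variables $\partial_\phi^jx_t$ have uniformly exponential tails. The same bound holds for the $k$th derivatives of $\mathcal R_u$.

On an interval of length $h$, the Landau–Kolmogorov inequality states that
$$\|\mathcal R'\|_\infty\le C_k\big(h^{-1}\|\mathcal R\|_\infty+\|\mathcal R\|_\infty^{1-1/k}\|\mathcal R^{(k)}\|_\infty^{1/k}\big).$$
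Apply it in each variable with $h=1/\log\ell$, so that $\ell^\phi$ varies by a bounded factor. For a large fixed $k$, it gives $\|\nabla\mathcal R_u\|=O(\ell^{\phi-1-\delta/2})$. ∎

## D Proofs of the main results

### D.1 Proof of Theorem 3

The assumption $n_T(\phi_-)\to\infty$ implies $T/\ell\to\infty$. It also implies $\rho_T=o(1/\log(1/\tau_T))$ uniformly on $[\phi_-,\phi_+]$.

**(i)** Partition $[\phi_-,\phi_+]$ into intervals $E$ of length $|E|\asymp\sqrt\delta\,\rho_T(\phi_E)$, where $\phi_E\in E$. On each interval, $\rho_T$ varies by a bounded factor. Proposition 1 gives
$$\|\mathbb P_{\gamma,\phi}-\mathbb P_{\gamma,\phi_E}\|_{TV}\le C\sqrt\delta,\qquad\phi\in E.$$
Replace $\mathbb P_{\gamma,\phi}$ by $\mathbb P_{\gamma,\phi_E}$ and apply Fubini's theorem:
$$\int_E\mathbb P_{\gamma,\phi}\big(|\hat\phi-\phi|\le\delta\rho_T(\phi)\big)\,d\phi\le C\sqrt\delta\,|E|+C\delta\rho_T(\phi_E)\le C\sqrt\delta\,|E|.$$
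Summing over $E$ proves the claim for $\phi$. The same argument applies to $\mu=2\log\gamma-2\log K(\phi)$, because $(\log K)'\ge c$ on $[\phi_-,\phi_+]$.

**(ii)** Compute $Z$ on each of the $\lfloor T/(16\ell)\rfloor$ consecutive blocks. Let $\hat\Psi_u$ be minus the logarithm of the average of $\cos(uZ)$.

The coefficient levels cancel from $Z$, so these statistics form a stationary sequence. Its maximal correlations decay geometrically. Indeed, this holds for each of the independent driving processes, and the maximal correlation of a product of independent processes is the largest of theirs. Each average therefore has variance $O(\ell/T)$.

Since $\tau_T=O(T^{-1/2})$, we have $1/\ell=O(\sqrt{\ell/T})$. Proposition 2 gives
$$\hat\Psi_u=\sigma^2u^2+\Psi_u+O_{\mathbb P}(\sqrt{\ell/T}). \tag{D.1}$$

Define
$$H_1=\frac{4\Psi_1-\Psi_2}{2c_1},\qquad H_2=\Psi_4-6\Psi_2+8\Psi_1,$$
and define $\hat H_1,\hat H_2$ in the same way from $\hat\Psi_u$. Both combinations remove $\sigma^2u^2$. The second sends $u^p$ to $(2^p-2)(2^p-4)$, which is zero at $p=1$ and negative for $1<p<2$. Therefore
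$$H_2=\ell^{\phi-1}\{c_3(\phi)\vartheta^{2-\phi}+O(\ell^{-c})\},$$
with $c_3$ smooth and positive.

By the derivative bound in Proposition 2, the map
$$\mathcal H(\vartheta,\phi)=\big(H_1,\ 1+\log H_2/\log\ell\big)$$
has Jacobian $\mathrm{Id}+o(1)$, uniformly on $[1/A,2A]\times[\phi_-,\phi_+]$. For large $T$, it therefore shrinks distances on this rectangle by a factor of at most two.

Let $\hat{\mathcal H}$ be its empirical version, and let $(\hat\vartheta,\hat\phi)$ minimize $\|\mathcal H-\hat{\mathcal H}\|$ over the rectangle. Choose any value if a logarithm is undefined; this event has vanishing probability. The estimation error is at most $4\|\hat{\mathcal H}-\mathcal H(\vartheta,\phi)\|$. By (D.1),
$$\hat H_1-H_1=O_{\mathbb P}\big(\ell^{\phi-1}n_T(\phi)^{-1/2}\big),\qquad \hat H_2/H_2=1+O_{\mathbb P}\big(n_T(\phi)^{-1/2}\big).$$
Hence $|\hat\vartheta-\vartheta|+|\hat\phi-\phi|=O_{\mathbb P}(\rho_T(\phi))$, uniformly in the parameters. The estimator $\hat\mu=2\log\{\hat\vartheta\ell^{-3/2}/K(\hat\phi)\}$ has the same rate. ∎

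### D.2 Proof of Theorem 4

Apply Proposition 1 with $\phi_-=\phi/2$ and $\phi_+=\phi$, and integrate from $0$ to $\phi$. We have
$$\int_0^\phi\gamma^{-2\max(s,\phi/2)/3}\log(1/\gamma)\,ds\le C\gamma^{-2\phi/3}.$$
It follows that
$$\|\mathbb P_{\gamma,\phi}-\mathbb P_{\gamma,0}\|_{TV}^2\le C\big\{n_T(\phi)+\tau_T^{4(1-\phi)/3}\big\}.$$
This proves the first claim.

Now suppose $n_T(\phi)\to\infty$, so that $\sqrt{\ell/T}=o(\ell^{\phi-1})$. Equation (D.1) holds under both laws. Under $\mathbb P_{\gamma,\phi}$, the statistic $\ell^{1-\phi}\hat H_2$ exceeds a positive constant with probability tending to one. Under $\mathbb P_{\gamma,0}$, it tends to zero in probability, by Proposition 2 with $\kappa>1-\phi$. Thresholding it gives a consistent test. ∎

### D.3 Proof of Corollary 5

Take $\tau_T=T^{-1/2}$. After the global scales are multiplied by $\sqrt T$, the hyperprior does not depend on $T$. Under it, $\phi$ has a conditional density given $\sqrt T\gamma$ and the nuisance parameters.

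Fix $\delta'>0$. Choose $A$, $\phi_\pm$, the compact nuisance set and a constant $C'$ so that the following has prior probability at least $1-\delta'$: the parameters satisfy the conditions of Theorem 3, and the conditional density is at most $C'$.

A posterior draw $\phi$ is a randomized estimator. By Theorem 3(i),
$$\mathbb P\big(|\phi-\phi_0|\le\rho_T(\phi_0)/M_T\big)\le\delta'+CC'M_T^{-1/2}.$$
Since $\delta'$ is arbitrary, the lower bound follows.

The posterior draw and the truth have the same joint law with the data. So Theorem 3(ii) applies to each of them, with the same estimator. For some constant $M$ and all large $T$, with probability at least $1-4\delta'$, both $\phi$ and $\phi_0$ lie in $[\phi_-,\phi_+]$ and
$$|\phi-\phi_0|\le M\{\rho_T(\phi)+\rho_T(\phi_0)\}.$$
The right side is $o(1/\log T)$, so $\rho_T(\phi)\le2\rho_T(\phi_0)$ on this event. This proves the upper bound.

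The expected posterior mass of the stated event therefore tends to one, which gives convergence in probability. The same two arguments apply to $\mu$. ∎
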